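# EXTREME VALUE STATISTICS WITH CONTINUOUS REPLICA SYMMETRY BREAKING

Claude

*Autonomous unpublished manuscript*

**Abstract.** One step replica symmetry breaking describes the Gumbel class of extreme values. Bouchaud and Mézard asked which statistics of extremes corresponds to continuous breaking. We answer this for high dimensional Gaussian landscapes that satisfy a genericity condition and a self-averaging condition. The order one energy gaps and the mutual distances of the deepest valleys converge jointly in law, and the limit is determined by a single Lévy measure. At each resolution the energies have Gumbel statistics, and the distances form an independent Ruelle cascade. We verify the two conditions for a particle in a harmonic well and a generic isotropic random potential, as the dimension tends to infinity. This includes fractional Brownian potentials, for which the limit is explicit. We also verify them for zero field Ising spin glasses containing every even $p$-spin interaction. For the rough potentials in our class we deduce the infinite dimensional limit of inviscid decaying Burgers turbulence, at a fixed time and on finite dimensional sections.

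## 1. Introduction

A disordered system at zero temperature is governed by its ground state and by the states that lie an energy of order one above it. For independent energies with generalized exponential tails, Bouchaud and Mézard [1] showed that one step replica symmetry breaking (RSB) computes the Gumbel statistics of these states. They also showed that this statistics underlies Kida's solution [2] of decaying Burgers turbulence. When the increments of a random potential grow with distance, replicas call instead for continuous RSB. The precise relation between that scheme and the statistics of extremes was left open in [1], as was a classification of the very low states of spin glasses.

The expected answer is a cascade of Poisson processes [3, 4], and Franz and Parisi [5] computed the zero temperature gaps from this assumption. Convergence of the extremes is known for the generalized random energy model, where the tree is part of the definition [6]. It is also known for the pure spherical $p$-spin model, which has one step RSB [7]. For Gibbs measures at a fixed positive temperature, the cascade was established by Panchenko for generic spin glasses [8, 9] (see also [10]), and recently by Aronow and Lopatto for mixed even models without genericity [11]. These Gibbs measure results do not determine the order one gaps above the ground state. For a particle in a high dimensional random potential, the replica solution is given in [12], and rigorous formulas for the leading order of the free energy in [13].

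We prove here the zero temperature limit law, with no assumption on the type of RSB. Theorem 1 treats any Gaussian landscape satisfying conditions (A1) and (A2) below. Theorems 2, 3 and 4 apply it to the three subjects of [1]:

- generic isotropic random potentials in dimension $d\to\infty$;
- Burgers turbulence started from such potentials, when they are rough;
- zero field Ising spin glasses with all even interactions.

We do not treat a fixed finite dimension or the pure Sherrington–Kirkpatrick model. All energies are measured from the ground state.

The proof moves whole valleys up and down by Cameron–Martin shifts. This is a zero temperature counterpart of Panchenko's invariance principle, and Section 3.3 adapts his duplication argument [8]. An exact law for a single gap of a Gaussian field, normalized by the covariance, appears in [16]. The main difficulty here is that our shifts are centred at minimizers, which the shifts themselves can displace. Lemma 2 deals with this.

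## 2. Extreme value statistics of correlated energies

### 2.1 Valleys and Ruelle arrays

Let $\Sigma_N$ be a compact subset of a Hilbert space. Write $D(x,z)$ for the squared distance, and assume $D\le R$ with $R$ independent of $N$. Let $V=V_N$ be a continuous Gaussian field on $\Sigma_N$, with arbitrary mean. Its low lying states form the sets
$$\Lambda_K=\{x:\ V(x)\le \min V+K\}.$$

Many of these states are small deformations of one another, so we fix a resolution $r>0$. Let $x_1$ minimize $V$. Let $x_{k+1}$ minimize $V$ among the points $z$ with $D(x_i,z)\ge r$ for all $i\le k$. We call the $x_k$ the *bottoms* of the valleys and put
$$e_k=V(x_k)-V(x_1),$$
with $e_k=\infty$ if $x_k$ does not exist.

Given a probability measure $\zeta$ on $(0,R]$, the *Ruelle array* with law $\zeta$ is the symmetric exchangeable array $(\hat D_{kl})_{k,l\ge1}$, with zero diagonal, such that
$$\hat D_{kl}\le\max(\hat D_{kj},\hat D_{jl}),\qquad 
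\mathbb P\big(\hat D_{i,n+1}\in\cdot\mid(\hat D_{kl})_{k,l\le n}\big)=\frac1n\Big(\zeta+\sum_{l\le n,\ l\ne i}\delta_{\hat D_{il}}\Big)\tag{1}$$
for $i\le n$. It exists and is unique in law [9, Chapter 2]. Up to a decreasing change of variable, it is the overlap array of independent samples from a Ruelle cascade.

### 2.2 The limit theorem

We make two assumptions.

**(A1) Genericity.** There is a dense linear subspace $\mathcal D$ of $\{\psi\in C^2[0,R]:\psi(0)=0\}$ with the following property. For $\psi\in\mathcal D$ there are continuous centred fields $Y_\psi$ on $\Sigma_N$, linear in $\psi$ and jointly Gaussian with $V$, such that
$$\operatorname{Cov}\big(Y_\psi(x),V(z)-V(x)\big)=\psi(D(x,z)),\qquad \max_x\operatorname{Var}Y_\psi(x)\to0,\qquad \sup_N\mathbb E\max_x|Y_\psi(x)|<\infty .$$

**(A2) Self-averaging.** For each $\psi\in\mathcal D$ there is a number $L(\psi)$ such that $\max_{\Lambda_K}|Y_\psi-L(\psi)|\to0$ in probability, for every $K$.

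In the examples $V$ is a sum of many independent components, and $Y_\psi$ is a linear combination of their energies per degree of freedom. Thus (A2) involves only the leading order of the energy.

**Theorem 1.** *Assume (A1) and (A2). There are a unique $\chi\ge0$ and a unique measure $\nu$ on $(0,R]$, with $\int u\,\nu(du)<\infty$, such that*
$$L(\psi)=\chi\,\psi'(0)+\int\psi\,d\nu .\tag{2}$$
*Put $y(r)=\nu((r,\infty))$, and let the resolution $r$ not be an atom of $\nu$. If $y(r)=0$, then $e_2\to\infty$ in probability. If $y(r)>0$, then for every $n$*
$$\big((e_k)_{k\le n},\,(D(x_k,x_l))_{k,l\le n}\big)\ \Longrightarrow\ \big((\hat e_k)_{k\le n},\,(\hat D_{kl})_{k,l\le n}\big),$$
*where:*

*(i) $\hat e_1=0$, and the gaps $\hat e_{k+1}-\hat e_k$ are independent exponential variables of rates $k\,y(r)$;*

*(ii) $\hat D$ is independent of $\hat e$, and is the Ruelle array with law $\nu|_{(r,R]}/y(r)$.*

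### 2.3 Physical interpretation

The sequence in (i) is a Poisson process of intensity $\exp(y(r)e)\,de$, seen from its lowest point. The valleys therefore have Gumbel statistics at each resolution, with a parameter that depends on the resolution.

If $\nu$ is a single atom, all valleys are equidistant and one recovers the random energy model. If $\nu$ has a continuous part, new valleys keep appearing as the resolution is refined. This is the meaning of continuous RSB for extremes. In the analogy with sums drawn in [1], formula (2) plays the part of the Lévy–Khintchine formula.

## 3. The Cameron–Martin approach

We now prove Theorem 1. Until the last step of Section 3.4, $\Sigma_N$ is finite. By (A1), $V(x)-V(z)$ is nondegenerate for $x\ne z$, so ties have probability zero. We break them by a fixed rule.

Landscapes are considered up to additive constants, with the norm $\|W\|=\max W-\min W$. We write $\psi^x=\psi(D(x,\cdot))$, and "whp" means with probability tending to one.

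Let $\psi_i\in\mathcal D$, let $z_i$ be deterministic points, and put $Y=\sum_iY_{\psi_i}(z_i)$. The Cameron–Martin formula gives
$$\mathbb E\,F\Big(V+\sum_i\psi_i^{z_i}\Big)=\mathbb E\Big[F(V)\,e^{Y-\frac12\operatorname{Var}Y}\Big].\tag{3}$$

### 3.1 Shifts around one state

**Lemma 1.** *The representation (2) holds. For all $K,\epsilon>0$ there is $C$ such that, for every compact interval $I\subset(0,\infty)$,*
$$\limsup_N\mathbb P\big(\exists z\in\Lambda_K:\ D(x_1,z)\in I\big)\le K\nu(I),\tag{4}$$
$$\limsup_N\mathbb P\big(\exists x,z\in\Lambda_K:\ D(x,z)\in I,\ x\text{ minimizes }V\text{ on }\{D(x,\cdot)\le\epsilon\}\big)\le C\nu(I).\tag{5}$$

*Proof.* For $\psi\in\mathcal D$, let $S_\psi$ be the set of points $x$ that minimize $V+\psi^x$. Apply (3) for each $x$ and sum. For any functionals $0\le F_N\le1$ we get
$$\mathbb E\sum_{x\in S_\psi}F_N(V+\psi^x,x)=\mathbb E\big[F_N(V,x_1)\,e^{Y_\psi(x_1)+o(1)}\big]=e^{L(\psi)}\,\mathbb EF_N(V,x_1)+o(1).\tag{6}$$
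The last step uses (A2) and uniform integrability. The latter holds because, by (A1) and Gaussian concentration, $\max|Y_\psi|$ has bounded exponential moments of every order.

If $\psi\ge0$ then $x_1\in S_\psi$, so (6) with $F_N=1$ gives $L(\psi)\ge0$. The functions $\psi(u)/u$, $\psi\in\mathcal D$, form a dense subspace of $C[0,R]$, which therefore contains a strictly positive function. A positive linear functional on such a subspace is bounded, and is given by a unique finite measure on $[0,R]$. Writing this measure as $\chi\delta_0+u\,\nu(du)$ gives (2).

Choose $\varphi\in\mathcal D$ with $\varphi\ge0$, with $\varphi>K$ on $I$, and with $L(\varphi)$ as close as we wish to $K\nu(I)$. Then $S_{-\varphi}\subset\{x_1\}$, and this set is empty on the event in (4). By (6) it is nonempty with limiting probability $e^{-L(\varphi)}\ge1-L(\varphi)$. This proves (4).

Finally take $\psi\in\mathcal D$ with $\psi\ge0$ and $\psi\ge K$ on $[\epsilon,R]$. On the event in (5), $x\in S_\psi$, and $z$ lies at most $K+\max\psi$ above the minimum of $V+\psi^x$. So (6) and (4) give (5), with $C=e^{L(\psi)}(K+\max\psi)$. ∎

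From now on $L$ is extended to all of $C^2[0,R]$ by (2) and the convention $L(1)=0$. It is continuous on this space.

### 3.2 Shifts around several states

Fix $n$, positive numbers $\lambda_1,\dots,\lambda_n,K,\rho$, and functions $\psi_1,\dots,\psi_n\in C^2[0,R]$. For each $N$, let $A_N$ be a measurable set of landscapes. Let $X_1,\dots,X_n\in\Lambda_K$ be points depending measurably on $V\in A_N$, and put
$$TV=V+\sum_i\psi_i^{X_i}.$$
The points attached to a second landscape $V'$ are written $X_i'$.

**Lemma 2.** *Suppose that for all $V,V'\in A_N$ with $\|TV-TV'\|\le\rho$:*

*(a) $\sum_j\lambda_jV(X_j)\le\sum_j\lambda_jV(X'_j)$;*

*(b) $\psi_i(D(X_i,X_j'))\ge\psi_i(D(X_i,X_j))$ for all $i,j$;*

*(c) $D(X_i,X'_j)\ge\rho$ for $i\ne j$.*

*Let $B_N$ be a measurable set containing every landscape within distance $\rho$ of $T(A_N)$. Then*
$$\mathbb P(B_N)\ge e^{-\sum_iL(\psi_i)}\,\mathbb P(A_N)-o(1).$$

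*Proof.* For a function $f$, introduce the mixed differences
$$M_{ij}(f)=f(D(X_i,X_j'))+f(D(X_i',X_j))-f(D(X_i,X_j))-f(D(X_i',X_j')).$$
Suppose that the inequality in (a) holds for both $(V,V')$ and $(V',V)$. Adding the two gives $\sum_j\lambda_j[(V-V')(X_j)-(V-V')(X_j')]\le0$. Hence, for any functions $f_i$,
$$\sum_{i,j}\lambda_jM_{ij}(f_i)\le\Big(\sum_j\lambda_j\Big)\,\Big\|V+\sum_if_i^{X_i}-V'-\sum_if_i^{X_i'}\Big\|.\tag{7}$$
Put $d_i=D(X_i,X_i')^{1/2}$. Differentiating $f(D(\cdot,\cdot))$ along the segments $[X_i,X_i']$ and $[X_j,X_j']$ gives
$$|M_{ij}(f)|\le(4R+2)\,\|f\|_{C^2}\,d_id_j .\tag{8}$$

Choose a smooth $\omega:[0,R]\to[0,1]$ with $\omega(0)=0$, with $\omega=1$ on $[\rho,R]$, and with $\omega(u)\ge cu$ for some $c>0$. For small $\eta>0$ and much smaller $\eta'$, choose $\tilde\psi_i\in\mathcal D+\mathbb R$ such that
$$\|\tilde\psi_i-\psi_i-\eta\omega\|_{C^2}\le\eta'.$$
Define $\tilde T$ from the $\tilde\psi_i$, using the same points $X_i$. If $\eta$ is small, then $\|\tilde TV-TV\|\le\rho/2$.

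We claim that $\tilde TV=\tilde TV'$ implies $X=X'$. Indeed, (a)–(c) then apply to this pair in both orders, and they always apply to $(V,V)$ and $(V',V')$. By (b), $M_{ij}(\psi_i)\ge0$. By (c), $M_{ij}(\omega)=0$ for $i\ne j$. Also $M_{ii}(\omega)\ge2cd_i^2$. So (7) and (8) give
$$0\ge2c\eta\sum_i\lambda_id_i^2-(4R+2)\,\eta'\sum_{i,j}\lambda_jd_id_j .$$
For $\eta'$ small enough, independently of $N$, this forces all $d_i=0$.

The sets $\tilde T(A_N\cap\{X=z\})$, $z\in\Sigma_N^n$, are therefore disjoint subsets of $B_N$. Each is a deterministic translate of $A_N\cap\{X=z\}$, so (3) applies to it. Summing over $z$ and using (A2), we obtain
$$\mathbb P(B_N)\ge\mathbb E\Big[\mathbf 1_{A_N}\exp\Big(-\sum_iY_{\tilde\psi_i-\tilde\psi_i(0)}(X_i)-o(1)\Big)\Big]\ge e^{-\sum_iL(\tilde\psi_i)}\,\mathbb P(A_N)-o(1).$$
Now let $\eta\to0$. ∎

### 3.3 The geometry of the low lying states

**Proposition 3.** *For all $K,\delta>0$, whp every $x,z,z'\in\Lambda_K$ satisfy*
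$$D(z,z')\le\max\big(D(x,z),D(x,z')\big)+\delta.$$

Let $\mathcal A_n$ be the set of $n\times n$ matrices $a$ with the following property. For every $\delta>0$ there is $K$ such that
$$\limsup_N\mathbb P\big(\exists z_1,\dots,z_n\in\Lambda_K:\ |D(z_i,z_j)-a_{ij}|\le\delta\text{ for all }i,j\big)>0.$$
This set is compact and invariant under relabelling. Its elements are matrices of squared Euclidean distances. If a compact set of matrices is disjoint from $\mathcal A_n$, a finite covering shows that, for each $K$, whp no $n$-tuple in $\Lambda_K$ has its matrix in that set.

Put $u_*=\sup\operatorname{supp}\nu$, with $u_*=0$ if $\nu=0$.

**Lemma 4.** *Let $n\ge2$, let $a\in\mathcal A_n$ have positive off-diagonal entries, and let $0<s_0\le\min(u_*,a_{1n},\dots,a_{n-1,n})$. Then $a$ extends to an element of $\mathcal A_{n+1}$ with $a_{i,n+1}=a_{in}$ for $i<n$ and $a_{n,n+1}\ge s_0$.*

*Proof.* By compactness it suffices to obtain $a_{n,n+1}\ge s$ for each $s\in(0,s_0)$. Suppose that there is no such extension, and fix $s'\in(s,s_0)$. We shall raise the $n$-th valley and obtain a probability larger than one.

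*Choice of parameters.* Let $\mathcal C'$ be the compact set of $(n+1)\times(n+1)$ matrices whose entry $(n,n+1)$ lies in $[s,R]$ and whose other entries are within $2\delta$ of the prescribed values. Take $\delta$ so small that
$$\mathcal C'\cap\mathcal A_{n+1}=\emptyset,\qquad a_{ij}>4\delta\ \ (i\ne j),\qquad a_{in}>s'+2\delta\ \ (i<n).$$
Let $\mathcal C\subset\Sigma_N^n$ be the set of tuples whose matrix is within $\delta$ of $a$. For some $K_0$, the probability that $\Lambda_{K_0}^n$ meets $\mathcal C$ has a positive upper limit $p$.

Choose $\rho_0\le\delta/2$ with $2\sqrt{R\rho_0}\le\delta$. Moving a point by a squared distance at most $\rho_0$ then changes its squared distances to other points by at most $\delta$. Take smooth functions $b,\varphi$ with values in $[0,1]$ such that
$$b(0)=1,\qquad b=0\text{ on }[\rho_0,R],\qquad \varphi=1\text{ on }[0,s],\qquad\varphi=0\text{ on }[s',R].$$
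Set
$$\lambda_i=i,\quad \psi_i=-\lambda_ib\quad(i<n),\qquad\qquad\psi_n=t\varphi .$$
We have $L(\psi_n)\le-t\,y(s')$ and $y(s')>0$. So we can fix $t>0$ such that
$$p\,e^{-\sum_iL(\psi_i)}>1.\tag{9}$$
Put $O=t+\sum_{i<n}\lambda_i$, which bounds the total oscillation of the $\psi_i$. Then fix $\lambda_n>0$ and $0<\rho\le\min(\delta,1)$ so small that $\rho\sum_j\lambda_j+2\lambda_nO<1$.

Let $X$ minimize $\sum_j\lambda_jV(X_j)$ over $\mathcal C$. If $\Lambda_{K_0}^n$ meets $\mathcal C$, all the $X_j$ lie in $\Lambda_K$, where $K=K_0\sum_j\lambda_j/\lambda_n$. Let $A_N$ be the event that $\Lambda_{K_0}^n$ meets $\mathcal C$ and that no tuple in $\Lambda_{K+2O+1}$ has its matrix in $\mathcal C'$. Then $\limsup\mathbb P(A_N)=p$.

*The hypotheses of Lemma 2.* Let $V,V'\in A_N$ with $\|TV-TV'\|\le\rho$. Condition (a) holds by the definition of $X$, so we may use (7) with $f_i=\psi_i$.

The terms with $j=n$ sum to at least $-2\lambda_nO$. Those with $i=n$ and $j<n$ are nonnegative. For $i,j<n$ put $b_{ij}=b(D(X_i,X_j'))$. Each row and each column of this matrix has at most one nonzero entry, because distinct points of a tuple in $\mathcal C$ satisfy $D>3\delta>4\rho_0$. The terms with $i,j<n$ thus sum to
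$$\sum_i\lambda_i^2\Big(1-\sum_jb_{ij}\Big)+\sum_j\lambda_j^2\Big(1-\sum_ib_{ij}\Big)+\sum_{i,j}(\lambda_i-\lambda_j)^2b_{ij}\ \ge\ \sum_{i<n}(1-b_{ii}).$$
By (7), the right side is less than one. Hence $D(X_i,X_i')<\rho_0$ for all $i<n$, and so
$$|D(X_i,X_j')-a_{ij}|\le2\delta\qquad(i\ne j).\tag{10}$$

Moreover $\|V-V'\|\le2O+1$, so $X_n'$ belongs to the set $\Lambda_{K+2O+1}$ of $V$. The matrix of $(X_1,\dots,X_n,X_n')$ is not in $\mathcal C'$, and (10) then forces $D(X_n,X_n')<s$.

Condition (c) follows from (10). In (b), both sides vanish if $i\ne j$, and both equal $t$ if $i=j=n$. For $i=j<n$, (b) holds because $\psi_i$ is minimal at $0$.

Lemma 2, with $B_N$ the whole space, now contradicts (9). ∎

*Proof of Proposition 3.* Let $a\in\mathcal A_3$ have smallest off-diagonal entry at most $u_*$. If $a$ is not ultrametric, we may label its points so that $0<a_{23}\le a_{13}<a_{12}$.

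Apply Lemma 4 repeatedly, with $s_0=a_{23}$. For any $m$ this gives a Euclidean configuration made of a point $p_1$, of $m$ copies of point 2, and of $m$ copies of point 3. Squared distances between different groups are given by $a$. Within a group they are at least $a_{23}$.

Let $p_2,p_3$ be the barycentres of the two groups. Let $v_2,v_3$ be the mean squared distances of the groups to their barycentres. Then
$$v_i\ge\tfrac12\big(1-\tfrac1m\big)a_{23},\qquad a_{23}=D(p_2,p_3)+v_2+v_3,\qquad a_{1i}=D(p_1,p_i)+v_i .$$
As $m\to\infty$, the first two relations give $D(p_2,p_3)\to0$ and $v_2-v_3\to0$. The third then gives $a_{12}=a_{13}$, a contradiction. So $a$ is ultrametric.

In particular, for each $\epsilon>0$ and all small $\delta$, the set $\{a_{12},a_{13}\le u_*+\delta,\ a_{23}\ge u_*+\epsilon\}$ is disjoint from $\mathcal A_3$. By (4), whp $D(x_1,z)\le u_*+\delta$ for all $z\in\Lambda_K$. Thus whp $D<u_*+\epsilon$ throughout $\Lambda_K$. Every element of $\mathcal A_3$ therefore has entries at most $u_*$, and is ultrametric. The proposition follows by compactness. ∎

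### 3.4 The law of the valleys

The case $y(r)=0$ of Theorem 1 follows from (4), so assume $y(r)>0$. Fix thresholds $r=r_0<r_1<\dots<r_m$ that are not atoms of $\nu$. Put $y_j=y(r_j)$, $r_{m+1}=\infty$ and $y_{m+1}=0$.

The *shape* of $x_1,\dots,x_n$ is the array of indicators $\mathbf 1\{D(x_i,x_l)<r_j\}$. We prove by induction on $n$ that the shape and $e=(e_2,\dots,e_n)$ have the joint limit stated in the theorem. This suffices, since the thresholds are arbitrary. The case $n=1$ is trivial, so we assume the assertion for $n$.

**Step 1: the tree.** Let $\mathcal E(K,\delta)$ be the event that $V$ is injective, that $e_n\le K$, that the conclusion of Proposition 3 holds, and that
$$|D(x_i,z)-r_j|>2\delta\qquad(z\in\Lambda_K,\ i\le n,\ j\le m).\tag{11}$$
For every $K$,
$$\lim_{\delta\to0}\limsup_N\mathbb P\big(\{e_n\le K\}\setminus\mathcal E(K,\delta)\big)=0.\tag{12}$$
To see this, treat the indices $i$ in (11) one after another. If (11) holds for the indices below $i$ with some margin, then $x_i$ minimizes $V$ on $\{D(x_i,\cdot)\le\epsilon\}$, where $\epsilon$ depends only on that margin. By (5), the probability that (11) then fails for $i$ is asymptotically at most $C\sum_j\nu([r_j-2\delta,r_j+2\delta])$. This tends to zero with $\delta$.

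On $\mathcal E(K,\delta)$, consider the balls
$$B_j(i)=\{z\in\Lambda_K:\ D(x_i,z)<r_j\}.$$
By Proposition 3 and (11), the set $B_j(i)$ is unchanged if its centre is replaced by any of its points. So two balls of the same level are equal or disjoint. The balls form a tree $\tau$, which is equivalent to the shape. Its leaves are the $n$ balls $B_0(i)$, and $x_i$ minimizes $V$ on $B_0(i)$.

Let $i(v)$ denote the first leaf under a node $v$. For a node $v$ of level $j\ge1$, with $k_v\ge1$ children $v'$, define
$$Z_v=\{z\in\Sigma_N:\ D(x_{i(v)},z)<r_j,\ \ D(x_{i(v')},z)\ge r_{j-1}\text{ for all }v'\},$$
$$h_v=\min_{Z_v}V-V(x_n),\qquad\qquad\theta_v=k_v\,y_{j-1}-y_j\ge0,$$
with $h_v=\infty$ if $Z_v$ is empty. On $\mathcal E(K,\delta)$, the leaves and the sets $Z_v\cap\Lambda_K$ partition $\Lambda_K$, and all $h_v\ge0$. We shall show that the $h_v$ become independent exponential variables of rates $\theta_v$.

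**Step 2: the shift.** Fix a tree $\tau$ and a compact box $J\subset\{0<e_2<\dots<e_n\}$. Fix numbers $s_v\ge0$ and $s_v'>0$, and put $t_v=s_v'-s_v$.

Take smooth functions $\varphi_j$ with values in $[0,1]$, equal to $1$ below $r_j-\delta$ and to $0$ above $r_j+\delta$. Put $\varphi_{m+1}=1$. Writing $j(v)$ for the level of $v$, set
$$TV=V+\sum_vt_v\Big(\varphi_{j(v)}^{\,x_{i(v)}}-\sum_{v'\text{ child of }v}\varphi_{j(v)-1}^{\,x_{i(v')}}\Big).$$
This has the form considered in Lemma 2, with $X_i=x_i$. As $\delta\to0$ we have $L(\varphi_j)\to-y_j$, and hence $\sum_iL(\psi_i)\to\theta\cdot t$. Let
$$A_N=\mathcal E(K,\delta)\cap\{\text{shape }\tau,\ e\in J,\ h\ge s\}.$$

On $A_N$ the shift equals $\sum_vt_v\mathbf 1_{Z_v}$ on $\Lambda_K$. It is bounded everywhere, uniformly in $K$ and $\delta$. Normalize $V(x_1)=0$. For $K$ large enough we then have
$$TV=V\ \text{ on the leaves},\qquad TV\ge e_n+s_v'\ \text{ on }Z_v\cap\Lambda_K,\qquad TV\ge e_n+\max_vs_v'\ \text{ off }\Lambda_K.\tag{13}$$

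Take $\rho$ smaller than $r$, than every $s_v'$, and than every gap $e_{k+1}-e_k$ allowed by $J$. Let $W$ be any landscape with $\|W-TV\|\le\rho$. We claim that its $k$-th bottom $\tilde x_k$ lies in $B_0(k)$ for each $k\le n$.

Suppose this holds for the indices below $k$. The earlier bottoms of $W$ then define the same balls in $\Lambda_K$ as those of $V$. So the points of $\Lambda_K$ excluded from the choice of $\tilde x_k$ are exactly those of $B_0(1),\dots,B_0(k-1)$. By (13), every remaining point outside $B_0(k)$ has $TV>e_k+\rho$. This proves the claim.

It follows that $W$ has shape $\tau$, that its energies are within $\rho$ of $e$, and that its sets $Z_v$ agree on $\Lambda_K$ with those of $V$. By (13), its variables $h_v$ are at least $s_v'-\rho$. For $W=TV$, the bottoms are exactly $x_1,\dots,x_n$.

Now let $V'\in A_N$ with $\|TV-TV'\|\le\rho$, and apply the claim to $W=TV'$. It gives $x_k'\in B_0(k)$ for all $k\le n$. Condition (a) of Lemma 2 holds with all $\lambda_k=1$, because $x_k$ minimizes $V$ on $B_0(k)$. Conditions (b) and (c) hold because $x_k$ and $x_k'$ belong to the same balls and satisfy (11).

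Apply Lemma 2 and let $\delta\to0$, using (12). With $J^\rho$ the closed $\rho$-neighbourhood of $J$, we obtain
$$\mathbb P(\tau,\ e\in J^\rho,\ h\ge s'-\rho)\ \ge\ e^{-\theta\cdot(s'-s)}\,\mathbb P(\tau,\ e\in J,\ h\ge s)-o(1).\tag{14}$$

**Step 3: the exponential laws.** Take a subsequential limit in law of the shape, $e$ and $h$, allowing $h_v=\infty$. By the induction hypothesis, $e$ has a density in the limit. By (12), $h\ge0$ whp. For the limit law put
$$f(s)=\mathbb P(\tau,\ e\in J,\ h\ge s),\qquad f^\circ(s)=\mathbb P(\tau,\ e\in J,\ h>s),$$
where the inequalities are coordinatewise. Letting $N\to\infty$ and then $\rho\to0$ in (14) gives
$$f(s')\ge e^{-\theta\cdot s'}f(0),\qquad\qquad f(0)\ge f(s')\ge e^{-\theta\cdot(s'-s)}f^\circ(s).$$
Letting $s'\to0$ in the second relation gives $f^\circ(s)\le e^{-\theta\cdot s}f(0)$. Since $f(s)\le f^\circ(\tilde s)$ whenever $\tilde s<s$, we conclude that $f(s)=e^{-\theta\cdot s}f(0)$ for all $s>0$.

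Thus, given $\tau$ and $e$, the limiting $h_v$ are independent exponential variables of rates $\theta_v$. A rate zero means $h_v=\infty$.

**Step 4: the next valley.** The sum $\sum_v\theta_v$ telescopes to $ny_0>0$, so $\min_vh_v$ is tight. Whp it equals $e_{n+1}-e_n$, and $x_{n+1}$ starts a new branch at the node $v$ achieving the minimum. In the limit, the gap is exponential of rate $ny_0$ and is independent of the past and of $v$. The node $v$ is chosen with probability $\theta_v/(ny_0)$.

For the Ruelle array, (1) says that the next point falls in a ball of level $j$ containing $n_v$ earlier points with probability $(n_v-y_j/y_0)/n$. Subtracting the same quantity for the children of that ball gives $\theta_v/(ny_0)$. The two transition rules agree, and the induction is complete.

**Step 5: compact sets.** Choose a finite subset of $\Sigma_N$ so fine that, whp, each point of $\Sigma_N$ is within $1/N$ of one of its points, both in distance and in energy. This subset inherits (A1) and (A2) with the same $L$, so the theorem holds for it.

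By approximation, (4), Proposition 3 and (11), stated with the bottoms of the finite subset, extend to all low lying points of $\Sigma_N$. This settles the case $y(r)=0$. If $y(r)>0$, the first $n$ gaps have strictly positive limits. The induction used for the claim in Step 2 then shows that, whp, the $k$-th bottom in $\Sigma_N$ lies in $B_0(k)$ for each $k\le n$. The two sequences of bottoms therefore have the same shape, and their energies differ by $O(1/N)$. This proves Theorem 1. ∎

## 4. A $d$-dimensional random potential

### 4.1 The model

We turn to the spatial model of [1], with a correlated potential:
$$V(x)=\frac\kappa2|x|^2+E(x),\qquad x\in\mathbb R^d,\quad\kappa>0.$$
The dimension $d$ plays the role of $N$, and $D(x,z)=|x-z|^2/d$. The potential is a continuous centred Gaussian field with $E(0)=0$ and
$$\mathbb E\,(E(x)-E(z))^2=d\,\Delta(D(x,z)),\qquad\Delta(u)=\int_{(0,\infty)}(1-e^{-su})\,\mu(ds).\tag{15}$$
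Up to a linear term, this is Schoenberg's general form for isotropic increments defined in every dimension. We assume:

**(B1)** $\Delta(u)\le Cu^\alpha$ for $u\le1$, for some $\alpha\in(0,1]$.

**(B2)** The support of $\mu$ has an accumulation point in $(0,\infty)$.

The fractional Brownian potentials $\Delta(u)=u^H$, $0<H<1$, satisfy both conditions.

Put $w=-\Delta''$. Let $\mathcal G$ be the set of concave nondecreasing functions $g:(0,\infty)\to[0,2/\kappa]$, and define
$$F(g)=\frac14\int_0^\infty w\,g\,du+\frac12\int_0^\infty\Big(\frac1g-\frac\kappa2\Big)du=:F_1(g)+F_2(g).\tag{16}$$
The next statement concerns only the leading order of the energy. It is deduced in the Appendix from the known formula for spherical spin glasses.

**Proposition 5.** *Under (B1), $F$ has a unique minimizer $g\in\mathcal G$, and $-d^{-1}\min V\to F(g)$ in probability. There is a constant $b_0$ such that, for every $K$, whp $\Lambda_K\subset\{|x|\le b_0\sqrt d\}$. Moreover $\mathbb E|x_1|^2\le Cd$.*

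### 4.2 The low lying states

**Theorem 2.** *Assume (B1) and (B2), and let $g$ minimize (16). As $d\to\infty$, the conclusions of Theorem 1 and Proposition 3 hold for $V$ on $\mathbb R^d$, with $y$ the right derivative of $g$ and $\chi=g(0+)$. Furthermore, for every $K$,*
$$\max_{x\in\Lambda_K}\Big|\frac{|x|^2}d-Q\Big|\to0\quad\text{in probability},\qquad Q=\frac2\kappa\big(F_1(g)-F_2(g)\big).\tag{17}$$

*Proof.* By Proposition 5 we may work in the ball of radius $b_0\sqrt d$. Write
$$E(x)=\int[S(ds,x)-S(ds,0)],$$
where the centred Gaussian field $S$ is white in $s$ and has covariance $\frac d2e^{-sD(x,z)}\mu(ds)$.

Let $I\subset(0,\infty)$ be a compact interval with an accumulation point of $\operatorname{supp}\mu$ in its interior. For step functions $f$ supported in $I$, put
$$\psi_f(u)=\int f(s)(1-e^{-su})\,\mu(ds),\qquad Y_{\psi_f}(x)=-\frac2d\int f(s)\,S(ds,x).$$
The covariance identity in (A1) is immediate, and $\operatorname{Var}Y_{\psi_f}=O(1/d)$. The bound on the maximum follows from (22) in the Appendix.

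The closure of the space of the $\psi_f$ contains $1-e^{-su}$ for every $s\in\operatorname{supp}\mu$ interior to $I$. A continuous linear functional on $C^2[0,R]$, applied to $1-e^{-su}$, gives an entire function of $s$. If the functional annihilates the $\psi_f$, this entire function vanishes, so the functional annihilates every $u^k$, $k\ge1$. This proves density, and with it (A1).

For (A2), put $\ell(\psi)=-\int_0^\infty\psi''g\,du$. Up to a constant of order $\sqrt d$, the landscape $V-\frac{td}2Y_{\psi_f}$ is the model (15) with $\mu$ replaced by $(1+tf)^2\mu$. Apply Proposition 5 to that model, using $g$ as a trial function. Uniformly in $x$,
$$-\frac{V(x)}d+\frac t2Y_{\psi_f}(x)\le F(g)+\frac t2\,\ell(\psi_f)+O(t^2)+o(1),$$
where $o(1)$ tends to zero in probability. On $\Lambda_K$ the first term is $F(g)+o(1)$. Taking small $t$ of both signs gives (A2), with $L=\ell$.

To identify $\nu$, put $\tilde g(u)=\chi+\int_0^uy$. Formula (2) reads $L(\psi_f)=-\int_0^\infty\psi_f''\,\tilde g\,du$. So the Laplace transform of the bounded function $g-\tilde g$ vanishes $\mu$-almost everywhere on $I$. By analyticity it vanishes identically, and $g=\tilde g$.

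Finally, replace $\kappa$ by a nearby $\kappa'$ and use the trial function $(\kappa/\kappa')g$. On $\Lambda_K$ this gives
$$F(g)-(\kappa'-\kappa)\frac{|x|^2}{2d}\le\frac\kappa{\kappa'}F_1(g)+\frac{\kappa'}\kappa F_2(g)+o(1).$$
Letting $\kappa'\to\kappa$ from both sides proves (17). ∎

### 4.3 Short range and long range correlations

The integrand of (16) is strictly convex in $g(u)$, and is smallest at $g_0(u)=\sqrt{2/w(u)}$. The function $g_0$ increases to infinity. Two cases can be solved at once, and they reproduce the replica criterion of [12].

*If $g_0$ is convex, then $\nu$ is zero or a single atom.* To see this, note that some nondecreasing affine function $l$ lies between $g$ and $g_0$ at every point. If the interval $\{g>g_0\}$ is nonempty, take the chord of $g_0$ over it. Otherwise take a separating line. Then $\min(l,2/\kappa)\in\mathcal G$ does at least as well as $g$, so it equals $g$. When $\nu\ne0$, the valleys are those of a random energy model.

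*If $g_0$ is concave, then $g=\min(g_0,2/\kappa)$.* This follows by pointwise minimization.

For $w(u)\propto(1+u)^{H-2}$, the first case holds when $H\le0$ and the second when $0<H<1$. In the notation of [1], $2H=2-d-\eta$, so the boundary is the line $\eta=2-d$ discussed there.

For the fractional Brownian potential $\Delta(u)=u^H$ we obtain
$$y(r)=\frac{2-H}{\sqrt{2H(1-H)}}\;r^{-H/2}\,\mathbf 1_{\{r<u_c\}},\qquad u_c=\Big(\frac{2H(1-H)}{\kappa^2}\Big)^{\frac1{2-H}},\qquad Q=\frac{2-H}{2(1-H)}\,u_c.\tag{18}$$
In particular, for $0<\lambda^2<u_c$, the cheapest excitation of size at least $\lambda\sqrt d$ has asymptotically an exponential law, with mean proportional to $\lambda^H$. This is the scaling of a droplet description. The joint law of the same excitations is that of a continuous cascade.

## 5. The cascade and Burgers' turbulence

Consider the inviscid Burgers equation in $\mathbb R^d$ with initial potential $E$. At time $1/\kappa$, the velocity is the gradient of
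$$\Phi_d(x_0)=\min_x\Big[E(x)+\frac\kappa2|x-x_0|^2\Big].$$
Kida's solution keeps only a Poisson family of deep minima in this formula. Replica descriptions of the shocks in high dimension, including hierarchical ones, are developed in [14, 15]. We now prove the hierarchical description for rough potentials.

Fix $p$, and regard $\mathbb R^p$ as a coordinate subspace of $\mathbb R^d$. Let $r$ not be an atom of $\nu$, with $y(r)>0$, and take $\hat e,\hat D$ from Theorem 1. Given these, let $z_k\in\mathbb R^p$ be centred Gaussian vectors whose $p$ coordinates are independent, each with covariance $Q-\hat D_{kl}/2$. Put
$$\Phi^{(r)}(x_0)=\frac\kappa2|x_0|^2+\inf_k\big(\hat e_k-\kappa\,x_0\cdot z_k\big),\qquad x_0\in\mathbb R^p.$$

**Theorem 3.** *Assume (B1), (B2) and $\Delta'(0+)=\infty$, as holds for fractional Brownian potentials. Then the restriction of $\Phi_d-\Phi_d(0)$ to $\mathbb R^p$, as $d\to\infty$, and $\Phi^{(r)}$, as $r\to0$, converge in law to the same random function, locally uniformly on $\mathbb R^p$. The velocity components along $\mathbb R^p$ converge in law in $L^1_{\rm loc}$ to its gradient.*

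*Proof.* We bound $\Phi_d$ from above using the first $n$ valleys, and show that the bound is asymptotically exact in the mean.

Since $F_1(g)<\infty$ and $\int_0^1w=\infty$, we have $g(0+)=0$. Since $F_2(g)<\infty$, we have $g(\infty)=2/\kappa$. Theorem 2 then gives the sum rule
$$\int u\,\nu(du)=\frac2\kappa.\tag{19}$$

Next we show that
$$\mathbb E\,\Phi^{(r)}(x_0)=\frac\kappa2|x_0|^2-\frac{\kappa^2|x_0|^2}4\int_{(r,\infty)}u\,\nu(du).\tag{20}$$
The sequence $(z_k)$ is exchangeable and independent of $\hat e$. It is thus conditionally i.i.d., with some random law $\pi$. Write $y=y(r)$. Displacing the points of a Poisson process of intensity $\exp(ye)\,de$ by the marks $-\kappa x_0\cdot z_k$ multiplies its intensity by
$$Z=\int e^{y\kappa\,x_0\cdot z}\,\pi(dz).$$
This lowers its expected minimum by $y^{-1}\,\mathbb E\log Z$. The standard Gaussian computation on a Ruelle cascade [9, Theorem 2.9, with a linear terminal function] gives
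$$\mathbb E\log Z=\tfrac14\,y^2\kappa^2|x_0|^2\;\mathbb E\hat D_{12},$$
which yields (20).

That computation is stated for cascades with finitely many levels, and extends as follows. Adding a common centred Gaussian vector to the $z_k$ does not change $\mathbb E\log Z$, so we may assume $Q\ge R/2$. Round the $\hat D_{kl}$ down to a fine grid, which gives a Ruelle array with finitely many levels. The empirical averages approximate $Z$ in $L^2$ uniformly in the grid, so $Z$ converges in law as the grid is refined. The bounds $y\kappa\int x_0\cdot z\,\pi(dz)\le\log Z\le Z$ give uniform integrability.

Now put
$$\Phi_{d,n}(x_0)=\frac\kappa2|x_0|^2+\min_{k\le n}\big(e_k-\kappa\,x_0\cdot x_k\big)\ \ge\ \Phi_d(x_0)-\Phi_d(0).$$
By Theorem 2, the Gram matrix $x_k\cdot x_l/d$ converges in law to $Q-\hat D_{kl}/2$, jointly with the $e_k$. By isotropy, we may apply an independent uniform rotation to the landscape and its bottoms. The first $p$ coordinates of $x_1,\dots,x_n$ then converge, jointly with these variables, to $z_1,\dots,z_n$. So $\Phi_{d,n}$ converges in law to the function obtained from $\Phi^{(r)}$ by keeping only $k\le n$. That function decreases to $\Phi^{(r)}$ as $n\to\infty$.

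The potential is centred and has stationary increments, so $\mathbb E[\Phi_d(x_0)-\Phi_d(0)]=0$. Also $\Phi_{d,n}(x_0)\le\frac\kappa2|x_0|^2-\kappa x_0\cdot x_1$, and the right side is bounded in $L^2$ by Proposition 5 and isotropy. Fatou's lemma and monotone convergence, together with (19) and (20), give
$$\lim_{n\to\infty}\limsup_{d\to\infty}\mathbb E\big|\Phi_{d,n}(x_0)-\Phi_d(x_0)+\Phi_d(0)\big|\le\mathbb E\,\Phi^{(r)}(x_0)=\frac{\kappa^2|x_0|^2}4\int_{(0,r]}u\,\nu(du).$$

The right side tends to zero with $r$. Hence the finite dimensional laws of $\Phi^{(r)}$ and of $\Phi_d-\Phi_d(0)$ are Cauchy in the Prokhorov metric, and have the same limits. After subtracting $\frac\kappa2|x_0|^2$, all these functions are concave. For concave functions, convergence on a countable dense set implies locally uniform convergence, and convergence of the gradients in $L^1_{\rm loc}$. ∎

For fractional Brownian data, all the parameters of the limiting flow are given by (18).

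## 6. The low lying states of spin glasses

Let $\mathcal H=\sum_p\mathcal H_p$ on $\{-1,1\}^N$, where $p$ runs over the positive even integers. The $\mathcal H_p$ are independent centred Gaussian fields with covariance $Nc_p^2q^p$, where $q=\sigma\cdot\sigma'/N$. Assume $\sum_p2^pc_p^2<\infty$, and put $\xi(q)=\sum_pc_p^2q^p$.

Auffinger and Chen [17] proved that $N^{-1}\max\mathcal H$ converges to
$$\mathrm{GS}(\xi)=\min_\gamma\Big[\Psi_\gamma(0,0)-\frac12\int_0^1q\,\xi''(q)\gamma(q)\,dq\Big].\tag{21}$$
Here $\gamma$ ranges over the nonnegative, nondecreasing, right-continuous, integrable functions on $[0,1)$, and
$$\partial_q\Psi_\gamma=-\tfrac12\xi''\big(\partial_x^2\Psi_\gamma+\gamma\,(\partial_x\Psi_\gamma)^2\big),\qquad\Psi_\gamma(1,x)=|x|.$$
The minimizer is unique [18], and we denote it by $\gamma$.

**Theorem 4.** *Assume $c_p>0$ for every even $p$. Let $q_0\in(0,1)$ be a continuity point of $\gamma$ with $\gamma(q_0)>0$. Let $\sigma^1$ maximize $\mathcal H$, and let $\sigma^{k+1}$ maximize $\mathcal H$ subject to $|\sigma\cdot\sigma^l|\le Nq_0$ for all $l\le k$.*

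*Then the gaps $\mathcal H(\sigma^k)-\mathcal H(\sigma^{k+1})$ converge in finite dimensional distributions to independent exponential variables of rates $k\gamma(q_0)$. Jointly, the array $(|\sigma^k\cdot\sigma^l|/N)_{k\neq l}$ converges to the overlap array of an independent Ruelle cascade, whose overlap distribution function on $[0,q_0]$ is $\gamma/\gamma(q_0)$.*

*Proof.* Identify $\pm\sigma$ with the matrix $\sigma\sigma^{\mathsf T}/N$, so that $D=2(1-q^2)$ and $R=2$. Take $V=-\mathcal H$. Let $\mathcal D$ be the polynomials vanishing at $0$. Each $\psi\in\mathcal D$ can be written uniquely as
$$\psi(2(1-q^2))=\eta(1)-\eta(q),\qquad\eta(q)=\sum_pf_pc_p^2q^p,$$
with finitely many $f_p\ne0$. The fields $Y_\psi=N^{-1}\sum_pf_p\mathcal H_p$ satisfy (A1).

The field $\mathcal H+tNY_\psi$ has mixture $\xi_t=\xi+2t\eta+O(t^2)$. Put $b_t=\xi_t'(1)/\xi'(1)$, so that $\mathrm{GS}(\xi_t)=\sqrt{b_t}\,\mathrm{GS}(\xi_t/b_t)$. Define $q_t=q_t(q)$ by $\xi_t'(q_t)=b_t\,\xi'(q)$. It is smooth in $t$, uniformly in $q$, because $\xi''\ge2c_2^2$.

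In (21) for $\xi_t/b_t$, use the trial function whose value at $q_t(q)$ is $\gamma(q)$. With $\xi'(q)$ as time variable the differential equation is unchanged, and so is $\Psi(0,0)$. Therefore
$$\mathrm{GS}(\xi_t)\le\sqrt{b_t}\,\Big[\Psi_\gamma(0,0)-\frac12\int_0^1q_t\,\xi''\gamma\,dq\Big]=\mathrm{GS}(\xi)+t\Big(\int_0^1\eta'\gamma\,dq+c\,\eta'(1)\Big)+O(t^2),$$
where $c=\big(\mathrm{GS}(\xi)-\int_0^1\xi'\gamma\,dq\big)/\xi'(1)$. As in the proof of Theorem 2, taking $t$ of both signs gives (A2), with
$$L(\psi)=\int_0^1\eta'\gamma\,dq+c\,\eta'(1)=\int_{[0,1)}\psi(2(1-q^2))\,d\gamma(q)+4c\,\psi'(0).$$
Here $d\gamma$ includes an atom of mass $\gamma(0)$ at $0$.

Thus $\nu$ is the image of $d\gamma$ under $q\mapsto2(1-q^2)$. Theorem 1 with $r=2(1-q_0^2)$ gives the result. ∎

For these models, this establishes the zero temperature picture assumed in [5].

## 7. Perspectives

In the models above, the zero temperature Parisi function is the Gumbel parameter of the valleys, viewed as a function of their size. The leading order of the ground state energy determines this function. The function in turn determines the joint law of the order one gaps and the distances.

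Several questions remain open here.

- We give no rate of convergence, so we do not measure how well the cascade approximates a fixed dimension $d$.
- The pure Sherrington–Kirkpatrick model does not satisfy (A1). It would require a zero temperature counterpart of [11].
- For potentials with $\chi>0$, the sum rule (19) becomes $\chi+\int u\,\nu(du)=2/\kappa$. We expect Theorem 3 to hold then with an additional quadratic term, describing the response inside a valley, but we have not proved this.

## Appendix

We prove Proposition 5.

**Chaining and localization.** Dudley's bound in the ball of radius $b\sqrt d$ gives, for every integer $k_0\ge0$,
$$\mathbb E\sup_{D(x,z)\le4^{1-k_0}b^2}|E(x)-E(z)|\le Cd\sum_{k\ge k_0}\sqrt{k+1}\;\Delta(4^{1-k}b^2)^{1/2}.\tag{22}$$
By (B1) and concavity, $\Delta(u)\le C(u^\alpha+u)$. So the series converges, and for $k_0=0$ it is $O(1+b)$.

By Gaussian concentration, for $b\ge b_0$ the probability that $V\le d$ somewhere on the shell $b\le|x|/\sqrt d\le2b$ is at most $e^{-cdb^2}$. Since $V(0)=0$, summing over dyadic shells proves the last two assertions of the proposition. It also shows that $\min V$ is integrable.

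**Spheres.** Suppose first that $\mu$ is supported in $(0,M]$. On the sphere $|x|^2=Ud/2$, the field $E$ has the increments of a spherical spin glass with mixture
$$\xi(q)=\tfrac12\big[\Delta(U)-\Delta(U(1-q))\big].$$
This is an entire function with nonnegative coefficients. By rotation invariance, its linear term acts as an external field of squared strength $\xi'(0)$.

By [19, 20], the maximum of such a model, divided by $d$, converges to
$$\inf_\phi\ \frac12\Big[\xi'(0)\phi(0)+\int_0^1\Big(\xi''\phi+\frac1\phi\Big)dq\Big].$$
The infimum is over continuous, positive, concave, nonincreasing functions $\phi$ on $[0,1]$.

Put $g(u)=U\phi(1-u/U)$, and extend $g$ by a constant beyond $U$. Since $\Delta'(U)=\int_U^\infty w$, the maximum of $-V/d$ on the sphere converges to $\inf_gP(U,g)$, where
$$P(U,g)=\frac14\int_0^\infty w\,g\,du+\frac12\int_0^U\Big(\frac1g-\frac\kappa2\Big)du.$$
We may let $g$ range over all bounded concave nondecreasing functions with $g(0+)>0$, because the constant extension is the best one.

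**Balls.** By (22), concentration and a finite grid of radii, the maximum of $-V/d$ over $|x|^2\le U_0d/2$ converges to $\sup_{U\le U_0}\inf_gP(U,g)$. The function $P$ is continuous and concave in $U\in[0,U_0]$, and convex in $g$. By Fan's minimax theorem [21], the limit equals
$$\inf_g\Big[\frac14\int_0^\infty w\,g\,du+\frac12\int_0^{U_0}\Big(\frac1g-\frac\kappa2\Big)_+du\Big].\tag{23}$$
Replacing $g$ by $\min(g,2/\kappa)$ does not increase this expression. Since $\int_0^\infty w<\infty$ here, the condition $g(0+)>0$ can be removed by considering $(1-\epsilon)g+2\epsilon/\kappa$. So the infimum may be taken over $\mathcal G$.

**Removing the cutoffs.** For general $\mu$, apply (22) to the part of $E$ coming from $s>M$. By dominated convergence, its expected supremum on a fixed ball, divided by $d$, tends to zero as $M\to\infty$, uniformly in $d$.

The set $\mathcal G$ is compact for locally uniform convergence on $(0,\infty)$. The functionals in (23) are lower semicontinuous on it by Fatou's lemma, and they increase to $F$ as $M,U_0\to\infty$. Their minima therefore increase to $\min F$. Together with localization, this gives $-d^{-1}\min V\to\min F$.

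Finally, $w(u)\le C\Delta(u)/u^2$, so $F$ is finite at $g=\frac2\kappa\min(u,1)^{1-\alpha/2}$. The minimizer is unique by strict convexity. ∎
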